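\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\pr}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\rcov}{\mathcal{R}_{\mathrm{cov}}}

\begin{document}

\title[Converses to the Gaussian covering lemma]{Converses to the Gaussian covering lemma\\ for arbitrary codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate covering lemma gives rates at which $k$ independently generated
codebooks contain a tuple of codewords that is jointly typical with a source
sequence. Its usual converse applies only to codebooks generated in that way.
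We study the smallest rates over \emph{all} codebooks, for a nonsingular Gaussian
target distribution, with typicality measured by empirical covariance.
Suppose first that each codeword is a full-rank noisy copy of the source.
For every $k\geq 2$, we show that independent Gaussian codebooks are optimal if and
only if the normalized cross-covariances of the codewords form an ultrametric
bounded by the identity. For two real scalar codebooks and a source of any
dimension, we find the entire rate region for every nonsingular target. It is
achieved by mutual covering on top of a common Gaussian layer. This scheme has the
optimal sum rate whenever one of the two codebooks is scalar, and can be strictly
suboptimal when both are two-dimensional. The two-codebook converse rests on an
entropy inequality that we derive from reverse hypercontractivity.
\end{abstract}

\maketitle

\section{Introduction}

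A covering lemma tells an encoder how large its codebooks should be if it is to
find, for a given source sequence, one codeword in each so that the source and the
codewords have prescribed joint statistics. The codewords can then be reproduced at
separate locations from their indices alone. The price is a rate penalty that grows
with the dependence among the codewords. This penalty appears, for example, in
Marton's scheme for broadcast channels \cite{Marton} and in the El Gamal--Cover
scheme for multiple descriptions \cite{EGC}.

Noorzad, Effros, and Langberg \cite{NEL} prove the lemma for $k$ codebooks in a form
that applies to Gaussian distributions, together with a converse. Sharp one-shot
bounds appear in \cite{LYV}. These results concern codebooks drawn independently
from fixed marginals. They do not say whether the penalty must be paid when the
codebooks are designed together. We take up that question for Gaussian
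distributions, beginning with a review of what is known.

For one codebook, the converse to the rate-distortion theorem shows that a random
codebook is optimal. For two codebooks, the question is the coordination problem
for the ``broadcast network'' of Cuff, Permuter, and Cover \cite{CPC}. Their inner
bound places mutual covering on top of a layer that is common to both codebooks, as
in \cite{ZhangBerger}, and it does not meet their outer bound in general.
For Gaussian sources, the closest exact results concern multiple descriptions.
Ozarow \cite{Ozarow} solved the case of two descriptions. His method was extended to
individual and central receivers in \cite{WV,Chen} and to tree-structured receivers
in \cite{XCW}. In those problems only distortions are constrained, so the designer
may choose the correlations between the codewords. The converses use noisy copies of
the source that make the optimal codewords conditionally independent. A prescribed
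joint distribution need not admit such copies. With three or more descriptions,
shared layers \cite{VAR} and algebraic codes \cite{SP} are known to help in certain
examples.

We prove two main results. The first applies to any number of codebooks, each a
full-rank noisy copy of the source, and identifies exactly when independent Gaussian
codebooks are optimal. The condition is that the correlations between the codewords
have a tree structure. Its sufficiency follows by the method of \cite{Ozarow,XCW}.
The new part is its necessity, which shows that for $k\geq3$ independent Gaussian
codebooks can be beaten for almost every target. That part uses non-Gaussian
perturbations, in the spirit of Abbe and Zheng \cite{AZ}.

The second result solves the problem for two real scalar codebooks, with no
assumption on the target covariance other than nonsingularity. The inner bound of
\cite{CPC} is tight, and a Gaussian common layer suffices. Here we replace Ozarow's
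argument by an entropy inequality (Lemma \ref{lem:key}) that follows from Borell's
reverse hypercontractivity \cite{Borell}. Reverse hypercontractivity has been used
before to sharpen Fano's inequality \cite{LvHV}; in our proof it identifies the
first-order rates. The sum-rate formula requires only one of the codebooks to be
scalar, and we show that it can fail when neither is. We do not determine the region
for two general vector codebooks, or for $k\geq3$ outside the tree-structured case.

\section{Problem Statement} \label{sec:problem}

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\preceq$ is the positive
semidefinite order. Let $k\geq2$, and let
\begin{equation*}
  Z=(X,U_1,\dots,U_k),\qquad X\in\R^d,\quad U_j\in\R^{d_j},
\end{equation*}
be a zero-mean Gaussian vector with distribution $P$ and \emph{nonsingular}
covariance $K$. For $S\subseteq[k]$, write $U_S=(U_j)_{j\in S}$. Define the typical
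set
\begin{equation*}
  B_\delta^{(n)}=\Big\{z^n:\Big\|\frac1n\sum_{i=1}^n z_iz_i^\top-K\Big\|\leq\delta\Big\},
\end{equation*}
where $\|\cdot\|$ is the operator norm. A codebook is an arbitrary finite set
$\mathcal{C}_j\subset(\R^{d_j})^n$. For $X^n$ i.i.d.\ according to $P_X$, the
covering probability of $\mathcal{C}_1,\dots,\mathcal{C}_k$ is
\begin{equation*}
  p_n=\pr\Big\{\exists\,(u_1^n,\dots,u_k^n)\in\prod_{j=1}^k\mathcal{C}_j:
  (X^n,u_1^n,\dots,u_k^n)\in B_\delta^{(n)}\Big\}.
\end{equation*}
The rate region $\reg$ is the set of all $(R_1,\dots,R_k)$ such that, for every
$\delta>0$ and all sufficiently large $n$, there are codebooks with
$|\mathcal{C}_j|\leq e^{n(R_j+\delta)}$ and $p_n\geq1-\delta$. This set is closed,
and concatenating codebooks shows that it is convex. The multivariate covering
lemma with independent Gaussian codebooks gives the region $\rcov$ defined by
\begin{equation} \label{eq:cov}
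  \sum_{j\in S}R_j\geq r(S):=\sum_{j\in S}h(U_j)-h(U_S|X)
  \qquad\text{for all nonempty }S\subseteq[k].
\end{equation}

The choice of typical set is not essential. The set $B_\delta^{(n)}$ lies in the
weakly typical set $A_{c\delta}^{(n)}$ of \cite{NEL} for a constant $c$. If all the
variables are scalar and every two of them are correlated, then also
$A_\delta^{(n)}\subseteq B_{c\delta}^{(n)}$, because the conditions on single
variables and on pairs control every entry of the empirical covariance. In that case
weak typicality gives the same region. In Section \ref{sec:asymp} we check that
requiring the whole empirical distribution to converge, as in \cite{CPC}, always
gives the same region.

For the first result, we assume that $d_j=d$ and $\E[U_jX^\top]$ is invertible for
every $j$ (the \emph{full-rank assumption}). Invertible linear maps of the individual
variables change neither $\reg$ nor $\rcov$. We may therefore normalize so that
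\begin{equation*}
  \Cov(X)=I,\qquad U_j=X+N_j,
\end{equation*}
with $(N_1,\dots,N_k)$ independent of $X$. For $j\neq l$, define
\begin{equation*}
  T_{jl}=\E[U_jU_l^\top].
\end{equation*}
We call $(T_{jl})$ \emph{ultrametric} if every $T_{jl}$ is symmetric with
$0\preceq T_{jl}\preceq I$ and, for all distinct $i,j,l$, two of the matrices
$T_{ij},T_{il},T_{jl}$ are equal and are $\succeq$ the third. For $d=1$ we have
\begin{equation*}
  T_{jl}=\frac{\mathrm{corr}(U_j,U_l)}{\mathrm{corr}(U_j,X)\,\mathrm{corr}(U_l,X)},
\end{equation*}
and the condition reads $0\leq T_{jl}\leq1$ and $T_{jl}\leq\max\{T_{ij},T_{il}\}$.

\begin{thm}[Optimality of Independent Gaussian Codebooks] \label{thm:k}
Under the full-rank assumption, the following are equivalent.
\begin{enumerate}
\item[(i)] $\reg=\rcov$.
\item[(ii)] The minimum of $R_1+\dots+R_k$ over $\reg$ equals $r([k])$.
\item[(iii)] $(T_{jl})$ is ultrametric.
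\end{enumerate}
\end{thm}

If $k\geq3$ or $d\geq2$, then (iii) imposes a nontrivial algebraic equation on $K$,
so it fails for Lebesgue-almost every $K$.

Now let $k=2$, and drop the full-rank assumption. Let $\mathcal{G}$ be the set of
random vectors $U_0$ that are jointly Gaussian with $Z$ and for which $\Cov(Z|U_0)$
is nonsingular. Let $\reg(U_0)$ be the set of pairs satisfying
\begin{align*}
  R_1&\geq I(X;U_0,U_1),\\
  R_2&\geq I(X;U_0,U_2),\\
  R_1+R_2&\geq I(X;U_0,U_1)+I(X;U_0,U_2)+I(U_1;U_2|X,U_0).
\end{align*}
For $0<\theta\leq1$, the minimum of $R_1+\theta R_2$ over $\reg(U_0)$ is
\begin{equation*}
  J_\theta(U_0)=(1+\theta)I(X;U_0)+I(X;U_1|U_0)+\theta I(X,U_1;U_2|U_0).
\end{equation*}
Set $J_\theta^*=\inf_{U_0\in\mathcal{G}}J_\theta(U_0)$.

\begin{thm}[Two Codebooks] \label{thm:two}
Let $k=2$ and $d_2=1$, with $d$ and $d_1$ arbitrary. Then for all $0<\theta\leq1$,
\begin{equation} \label{eq:support}
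  \min_{(R_1,R_2)\in\reg}(R_1+\theta R_2)=J_\theta^*.
\end{equation}
If also $d_1=1$, then $\reg$ is the closed convex hull of
$\bigcup_{U_0\in\mathcal{G}}\reg(U_0)$.
\end{thm}

The assumption that one codebook is scalar cannot be removed.

\begin{thm} \label{thm:example}
For $k=2$ and $d=d_1=d_2=2$, there is a nonsingular $K$ for which the minimum of
$R_1+R_2$ over $\reg$ is strictly less than $J_1^*$.
\end{thm}

In the two cases where we determine $\reg$ (Theorem \ref{thm:k} under (iii), and
Theorem \ref{thm:two} with $d_1=1$), the converse is exponentially strong. That is,
if $(R_j)_j\notin\reg$, there are $\delta,E>0$ such that $p_n\leq e^{-nE}$ for all
$n$ and all codebooks with $|\mathcal{C}_j|\leq e^{nR_j}$.

As an illustration, let $X$, $U_1=X+N_1$, and $U_2=X+N_2$ be scalars with
$\Var X=1$, $\Var N_j=s_j$, and $\E[N_1N_2]=s$. By Theorem \ref{thm:k}, independent
Gaussian codebooks are optimal exactly when $-1\leq s\leq0$. If
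$0<s<\min\{s_1,s_2\}$, write $N_j=bs_jG+N_j'$, where $b^2=s/(s_1s_2)$, $G$ is
standard Gaussian, and $X,G,N_1',N_2'$ are independent. Then $U_0=bX+G$ satisfies
$I(X;U_0|U_j)=0$ and $I(U_1;U_2|X,U_0)=0$. Thus $\reg$ is the quadrant
$R_j\geq I(X;U_j)$, and the covering penalty disappears entirely.

\section{The Lower Bound for $k$ Codebooks} \label{sec:lbk}

Both lower bounds begin with a change of measure, as in \cite{GuEffros,TW}. Fix
$n$, $\delta$, and codebooks with $p_n>0$. Whenever $X^n$ is covered, let
$(U_1^n,\dots,U_k^n)$ be the first tuple of codewords that covers it. Let $Q$ be the
distribution of $Z^n=(X^n,U_1^n,\dots,U_k^n)$ conditioned on the event that $X^n$ is
covered. Then
\begin{equation} \label{eq:Q}
  D(Q_X\|P_X^n)=\log\frac1{p_n},\qquad H_Q(U_j^n)\leq\log|\mathcal{C}_j|,
\end{equation}
and every quadratic form $q$ satisfies
\begin{equation} \label{eq:moments}
  \Big|\E_Q\sum_{i=1}^nq(Z_i)-n\,\E_Pq(Z)\Big|\leq cn\delta.
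\end{equation}
Here and below, $c$ denotes a constant that does not depend on $n$, $\delta$, or the
codebooks. Equation (\ref{eq:moments}) remains true if we append to $Z$ the output of
a fixed memoryless linear Gaussian channel with input $X$.

\begin{prop} \label{prop:k}
Suppose the full-rank assumption holds and $(T_{jl})$ is ultrametric. Then for every
nonempty $S\subseteq[k]$,
\begin{equation*}
  \sum_{j\in S}\log|\mathcal{C}_j|+(2|S|-1)\log\frac1{p_n}\geq n\big(r(S)-c\delta\big).
\end{equation*}
\end{prop}

\begin{proof}
We first show that every $S$ with $|S|\geq2$ splits into nonempty sets $S'$ and $S''$
such that all pairs across the split have the same matrix $T$, and all other pairs
in $S$ have matrices $\preceq T$. Choose distinct $j,m\in S$ for which $T=T_{jm}$ has
the largest trace. Put
\begin{equation*}
  S''=\{l\in S\setminus\{j\}:T_{jl}=T\},\qquad S'=S\setminus S''.
\end{equation*}
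Let $i\in S'\setminus\{j\}$ and $l\in S''$. If $T_{il}\neq T$, then the ultrametric
condition gives $T_{ij}=T_{il}\succeq T$. Maximality of the trace then gives
$T_{il}=T$, a contradiction. So all pairs across the split have matrix $T$. For a
pair on one side, apply the ultrametric condition with a third index from the other
side.

For $0\preceq T\preceq I$, let $W_T$ be $TX$ plus independent Gaussian noise of
covariance $T-T^2$. Under $P$, we have $\Cov(W_T)=T$ and $\E[U_j|W_T]=W_T$, so
\begin{equation} \label{eq:condcov}
  \Cov(U_j,U_l|W_T)=T_{jl}-T.
\end{equation}
If $T\preceq T'\preceq I$, we couple $W_T$ and $W_{T'}$ by writing $X$ as a sum of
independent Gaussian increments with covariances $T$, $T'-T$, and $I-T'$. Then $W_T$
is a degraded version of $W_{T'}$. Under $Q$, we pass $X^n$ through the same
channels.

Let $\imath$ be the logarithm of the density of $P_{W_{T'}|W_T,U_S}$ with respect to
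$P_{W_{T'}|W_T}$. It is a quadratic form plus a constant. By the chain rule and the
nonnegativity of divergence,
\begin{equation*}
  I_Q(W_{T'}^n;U_S^n|W_T^n)+D\big(Q_{W_{T'}|W_T}\big\|P^n_{W_{T'}|W_T}\big|Q_{W_T}\big)
  \geq\E_Q\sum_{i=1}^n\imath(W_{T',i},W_{T,i},U_{S,i}).
\end{equation*}
By data processing, the divergence on the left is at most $\log(1/p_n)$. Equation
(\ref{eq:moments}) now gives
\begin{equation} \label{eq:increment}
  I_Q(W_{T'}^n;U_S^n|W_T^n)\geq n\big(I_P(W_{T'};U_S|W_T)-c\delta\big)-\log\frac1{p_n}.
\end{equation}

Define
\begin{equation*}
  F_Q(S,T')=D\Big(Q_{U_S}\Big\|\prod_{j\in S}Q_{U_j}\Big)+I_Q(W_{T'}^n;U_S^n),
\end{equation*}
and let $F_P(S,T')$ be the same quantity for one letter under $P$. We claim that
\begin{equation} \label{eq:induction}
  F_Q(S,T')\geq n\big(F_P(S,T')-c\delta\big)-(2|S|-1)\log\frac1{p_n}
\end{equation}
whenever $0\preceq T'\preceq I$ and $T'\succeq T_{jl}$ for all distinct $j,l\in S$.
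For $|S|=1$, this is Equation (\ref{eq:increment}) with $T=0$. For larger $S$, take
$S'$, $S''$, and $T$ as above. The chain rule gives
\begin{equation*}
  F_Q(S,T')=F_Q(S',T)+F_Q(S'',T)+I_Q(W_{T'}^n;U_S^n|W_T^n)
  +I_Q(U_{S'}^n;U_{S''}^n|W_T^n).
\end{equation*}
The same identity holds under $P$, where the last term vanishes by Equation
(\ref{eq:condcov}). Under $Q$ that term is nonnegative. So Equation
(\ref{eq:induction}) follows from Equation (\ref{eq:increment}) by induction.

Finally, take $T'=I$, so that $W_{T'}=X$. Then $F_P(S,I)=r(S)$. Also
$F_Q(S,I)\leq\sum_{j\in S}H_Q(U_j^n)$, since $I_Q(X^n;U_S^n)\leq H_Q(U_S^n)$.
\end{proof}

\section{The Lower Bound for Two Codebooks} \label{sec:lb2}

In this section, $k=2$, $d_2=1$, and $\theta\in(0,1]$ is fixed.

\begin{prop} \label{prop:two}
For every $\epsilon>0$ there is a constant $c$ such that, for all $n$, $\delta$, and
codebooks with $p_n>0$,
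\begin{equation*}
  \log|\mathcal{C}_1|+\theta\log|\mathcal{C}_2|+(1+\theta)\log\frac1{p_n}
  \geq n(J_\theta^*-\epsilon-c\delta).
\end{equation*}
\end{prop}

The proof studies the functional
\begin{equation*}
  \Phi(Q)=(1+\theta)h(X^n)-I(X^n;U_1^n)-\theta I(X^n,U_1^n;U_2^n)
\end{equation*}
of a distribution $Q$ of $(X^n,U_1^n,U_2^n)$. We write $\Phi(\Sigma)$ and $\E_\Sigma$
when $n=1$ and $Q=\mathcal{N}(0,\Sigma)$. Lemma \ref{lem:form} uses the best Gaussian
scheme to produce a quadratic Lagrange multiplier. Lemma \ref{lem:global} shows that
the corresponding Gaussian distribution maximizes the Lagrangian even among
non-Gaussian distributions of any blocklength.

The main tool is the following inequality. It says that a certain comparison of
divergences holds for all distributions as soon as it holds for shifts of the mean.

\begin{lem} \label{lem:key}
Under a distribution $P^*$, let $U$ be a zero-mean Gaussian vector, possibly
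singular, and let $X=LU+N$, where $N\sim\mathcal{N}(0,\Gamma)$ is independent of $U$
and $\Gamma\succ0$. Let $\Sigma_X=\Cov(X)$. Let $Y=\ell(X,U)$ be a real-valued linear
function with variance $v>0$. Suppose that for all $x$ and $u$,
\begin{equation} \label{eq:shift}
  \frac{\theta}{v}\ell(x,u)^2\leq\theta x^\top\Sigma_X^{-1}x
  +(x-Lu)^\top\Gamma^{-1}(x-Lu).
\end{equation}
Then for every $n$ and every distribution $Q$ of $(X^n,U^n)$, with
$Y_i=\ell(X_i,U_i)$,
\begin{equation} \label{eq:key}
  \theta D(Q_Y\|P_Y^{*n})\leq\theta D(Q_X\|P_X^{*n})+D(Q_{X|U}\|P_{X|U}^{*n}|Q_U).
\end{equation}
Here $P^*_{X|U=u}=\mathcal{N}(Lu,\Gamma)$ for every $u$.
\end{lem}

\begin{proof}
Consider the linear map
\begin{equation*}
  M(x,u)=\big(\Sigma_X^{-1/2}x,\ (\theta\Gamma)^{-1/2}(x-Lu)\big).
\end{equation*}
Equation (\ref{eq:shift}) says that $\ell^2\leq v|M|^2$. Hence $\ell$ is the
composition of $M$ with a linear functional of norm at most $\sqrt v$. In other
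words, there are vectors $a$ and $b$ with
\begin{equation*}
  \ell(x,u)=a^\top x+b^\top(x-Lu),\qquad
  a^\top\Sigma_Xa+\theta\,b^\top\Gamma b\leq v.
\end{equation*}
Choose $t\geq0$ so that $(1+\theta)t^2$ is the slack in this inequality. Let $G$ be
an independent standard Gaussian variable, and set
\begin{equation*}
  V=a^\top X+tG,\qquad \Delta=Y-V=b^\top(X-LU)-tG.
\end{equation*}
Under $P^*$, we then have
\begin{equation} \label{eq:balance}
  \Var V+\theta\Var\Delta=\Var Y.
\end{equation}
Put $A=(Y+V-\theta\Delta)/2$, so that
\begin{equation*}
  Y=A+\frac{1+\theta}2\Delta,\qquad V=A-\frac{1-\theta}2\Delta.
\end{equation*}
Equation (\ref{eq:balance}) says exactly that $\Cov(A,\Delta)=0$. The variable
$\Delta$ is a linear function of $(N,G)$, and $A$ is a linear function of $(N,G)$
plus a linear function of $U$. It follows that for every $u$, if
$X\sim\mathcal{N}(Lu,\Gamma)$, then $\Delta$ is independent of $A$ and has the same
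distribution as under $P^*$.

Let $\varphi$ be a bounded measurable function on $\R^n$, and let $g=e^\varphi$. Let
$\bar g$ be the convolution of $g$ with $\mathcal{N}(0,\theta\Var(\Delta)I_n)$.
Conditioning on $A^n$ and applying Lemma \ref{lem:rhc} of Appendix \ref{app:rhc}, we
get, for every $u^n$,
\begin{equation*}
  \E_{P^*}\bigg[\Big(\frac{g(Y^n)}{\bar g(V^n)}\Big)^\theta\,\bigg|\,U^n=u^n\bigg]\leq1.
\end{equation*}
Let $G^n$ be standard Gaussian and independent of $(X^n,U^n)$ under $Q$ as well. We
use the Donsker--Varadhan formula
$D(\mu\|\mu')=\sup_f\{\E_\mu f-\log\E_{\mu'}e^f\}$, where $f$ ranges over bounded
measurable functions. Applied for each $u^n$, it gives
\begin{equation*}
  \theta\,\E_Q\varphi(Y^n)-\theta\,\E_Q\log\bar g(V^n)\leq D(Q_{X|U}\|P_{X|U}^{*n}|Q_U).
\end{equation*}
Since $V^n$ is a function of $(X^n,G^n)$, it also gives
\begin{equation*}
  \E_Q\log\bar g(V^n)\leq D(Q_X\|P_X^{*n})+\log\E_{P^*}\bar g(V^n).
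\end{equation*}
By Equation (\ref{eq:balance}), $\E_{P^*}\bar g(V^n)=\E_{P^*}e^{\varphi(Y^n)}$.
Combining the last two displays and taking the supremum over $\varphi$ proves
Equation (\ref{eq:key}).
\end{proof}

We next construct the multiplier. The covariance $\Sigma^*$ below may be singular,
which corresponds to a common layer that determines all or part of a codeword.

\begin{lem} \label{lem:form}
For every $\epsilon>0$ there are a matrix $0\preceq\Sigma^*\prec K$ and a positive
definite quadratic form $q$ with the following properties.
\begin{enumerate}
\item[(a)] $\E_Kq-\E_{\Sigma^*}q=\epsilon$.
\item[(b)] Under $P^*=\mathcal{N}(0,\Sigma^*)$, we have $X=LU_1+N$, where
$N\sim\mathcal{N}(0,\Gamma)$ is independent of $U_1$ and $\Gamma\succ0$. With
$\Sigma_X$ the covariance of $X$ under $P^*$,
\begin{equation} \label{eq:form}
\begin{split}
  2q(x,u_1,u_2)={}&\frac\theta\nu\big(u_2-\ell(x,u_1)\big)^2-\frac\theta v\ell(x,u_1)^2
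  +\theta x^\top\Sigma_X^{-1}x\\
  &+(x-Lu_1)^\top\Gamma^{-1}(x-Lu_1)+u_1^\top Cu_1.
\end{split}
\end{equation}
Here $\ell$ is linear, $\nu>0$, and $v=\max\{w,\nu\}$ with
$w=\Var_{P^*}\ell(X,U_1)$. Moreover, $C\succeq0$, and $U_1^\top CU_1=0$ almost surely
under $P^*$.
\item[(c)] $\Phi(\Sigma^*)-\E_{\Sigma^*}q=\kappa$, where
\begin{equation*}
  \kappa=\frac12\log\det(2\pi\Gamma)+\frac\theta2\log\det(2\pi\Sigma_X)
  -\frac\theta2\log\frac v\nu.
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
Let $m=d+d_1+1$, and let $\Sigma^*$ maximize
\begin{equation*}
  \Phi(\Sigma)+\frac\epsilon m\log\det(K-\Sigma)
\end{equation*}
over $0\preceq\Sigma\preceq K$. This function takes values in $[-\infty,\infty)$ and
is upper semicontinuous, because mutual information is lower semicontinuous. It is
finite at $K/2$. So a maximizer exists and has a finite value. In particular,
$\Sigma^*\prec K$ and $\Sigma_X\succ0$. Define
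\begin{equation*}
  q(z)=\frac\epsilon m z^\top(K-\Sigma^*)^{-1}z.
\end{equation*}
Then (a) holds.

Call a point $y^*$ \emph{critical} for a function $f$ on a convex set if $f(y^*)$ is
finite and $f(y)\leq f(y^*)+O(\|y-y^*\|^2)$ as $y\to y^*$ within that set. A critical
point of a concave function is a global maximizer, as one sees along line segments.
Expanding the logarithm of the determinant shows that $\Sigma^*$ is critical for
\begin{equation*}
  \Psi(\Sigma)=\Phi(\Sigma)-\E_\Sigma q
\end{equation*}
on the positive semidefinite cone. We use this fact twice.

\emph{Step 1: the variable $U_2$.} Complete the square in $u_2$ to write
\begin{equation*}
  q=\frac\theta{2\nu}\big(u_2-\ell(x,u_1)\big)^2+q_1(x,u_1),
\end{equation*}
and let $Y=\ell(X,U_1)$. Fix any covariance $\Sigma'$ of $(X,U_1)$. Let $w'=\Var Y$
and $v'=\max\{w',\nu\}$. Maximizing $\Psi$ over the remaining entries of $\Sigma$
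means minimizing
\begin{equation} \label{eq:rd}
  I(X,U_1;U_2)+\frac1{2\nu}\E(U_2-Y)^2.
\end{equation}
Let $s^2=\Var U_2$ and $b=\Cov((X,U_1),U_2)$. Then
$I(X,U_1;U_2)=-\frac12\log(1-b^\top\Sigma'^+b/s^2)$, where $\Sigma'^+$ is the
pseudoinverse and the value is zero if $s=0$. Thus (\ref{eq:rd}) is convex in
$(b,s^2)$.

Let $\rho$ be the correlation of $U_2$ and $Y$, taken to be zero if either variance
vanishes. Then (\ref{eq:rd}) is at least
\begin{equation*}
  -\frac12\log(1-\rho^2)+\frac{w'(1-\rho^2)+(s-\rho\sqrt{w'})^2}{2\nu},
\end{equation*}
and when finite it equals this bound exactly if $I(X,U_1;U_2|Y)=0$. The bound is
smallest at $1-\rho^2=\nu/v'$ and $s=\rho\sqrt{w'}$. So (\ref{eq:rd}) has the unique
minimizer
\begin{equation} \label{eq:completion}
  s^2=v'-\nu,\qquad b=\Big(1-\frac\nu{v'}\Big)\Cov\big((X,U_1),Y\big),
\end{equation}
and its minimum value is
\begin{equation*}
  \psi(w')=\frac12\log\frac{v'}\nu+\frac{w'}{2v'}.
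\end{equation*}
Since $\Sigma^*$ is critical and (\ref{eq:rd}) is convex, $\Sigma^*$ satisfies
Equation (\ref{eq:completion}).

\emph{Step 2: the pair $(X,U_1)$.} The right-hand sides of Equation
(\ref{eq:completion}) are locally Lipschitz in $\Sigma'$. Therefore the $(X,U_1)$
block of $\Sigma^*$ is critical for
\begin{equation} \label{eq:reduced}
  \Sigma'\mapsto h(X|U_1)+\theta h(X)-\theta\psi(\Var Y)-\E q_1.
\end{equation}
Near that block, $h(X)$ is smooth. The function $\psi$ has the Lipschitz derivative
$1/(2v')$. Replacing these two terms by their tangents shows that the block is also
critical for $h(X|U_1)-\frac12\E q_2$, where
\begin{equation*}
  q_2(x,u_1)=2q_1(x,u_1)+\frac\theta v\ell(x,u_1)^2-\theta x^\top\Sigma_X^{-1}x.
\end{equation*}
Gaussian conditional entropy is concave in the joint covariance. So the block
maximizes $h(X|U_1)-\frac12\E q_2$ over all $\Sigma'\succeq0$.

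The form $q_2(x,0)$ must be positive definite, since otherwise adding independent
noise to $X$ in a suitable direction would increase the objective without bound.
Completing the square in $x$, we write
\begin{equation*}
  q_2=(x-Lu_1)^\top\Gamma^{-1}(x-Lu_1)+u_1^\top Cu_1,\qquad\Gamma\succ0.
\end{equation*}
For any given covariance of $U_1$, the objective is at most
$\frac12\log\det(2\pi\Gamma)-\frac12\E[U_1^\top CU_1]$, with equality if and only if
$X$ given $U_1$ is $\mathcal{N}(LU_1,\Gamma)$. Optimizing over the covariance of
$U_1$ forces $C\succeq0$ and $\E_{\Sigma^*}[U_1^\top CU_1]=0$. This proves (b).

Finally, $2\E_{\Sigma^*}q_1=(1+\theta)d-\theta w/v$. Substituting this in
(\ref{eq:reduced}) gives (c).
\end{proof}

\begin{lem} \label{lem:global}
Let $q$ and $\kappa$ be as in Lemma \ref{lem:form}. Let $Q$ be any distribution of
$Z^n$ with finite second moments, for which $h(X^n)$ is finite and $U_1^n,U_2^n$ take
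finitely many values. Then
\begin{equation} \label{eq:global}
  \Phi(Q)-\E_Q\sum_{i=1}^nq(Z_i)\leq n\kappa.
\end{equation}
\end{lem}

\begin{proof}
We use only property (b) and the fact that $q\geq0$.

First suppose that $C=0$ and $w=v$. Setting $u_2=\ell(x,u_1)$ in Equation
(\ref{eq:form}) gives Equation (\ref{eq:shift}), so Lemma \ref{lem:key} applies with
$U=U_1$. The right-hand side of Equation (\ref{eq:key}) is finite, and hence so is
$h(Y^n)$. We have
\begin{equation*}
  I(X^n,U_1^n;U_2^n)\geq h(Y^n)-h(Y^n|U_2^n)
  \geq h(Y^n)-\frac n2\log(2\pi\nu)-\frac{\E_Q|U_2^n-Y^n|^2}{2\nu}.
\end{equation*}
Insert this in $\Phi(Q)$, and pair each entropy with the matching term of Equation
(\ref{eq:form}). The left-hand side of Equation (\ref{eq:global}) is then at most
\begin{equation*}
  n\kappa+\theta D(Q_Y\|P_Y^{*n})-\theta D(Q_X\|P_X^{*n})
  -D(Q_{X|U_1}\|P_{X|U_1}^{*n}|Q_{U_1}),
\end{equation*}
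which is at most $n\kappa$ by Lemma \ref{lem:key}.

We reduce the general case to this one by adding artificial coordinates to the
source. Let $\tilde x=(x,x',x'')$, with $x'\in\R^{d_1}$ and $x''\in\R$. Under $P^*$,
let $(X',X'')$ be standard Gaussian and independent of $(X,U_1)$. Define
\begin{equation*}
  L'=\Big(\frac{1+\theta}\theta C\Big)^{1/2},\qquad
  \lambda=\Big(1+\theta-\frac{\theta w}v\Big)^{-1/2},\qquad
  \sigma=(v-\lambda^2w)^{1/2}.
\end{equation*}
Under $P^*$ we have $L'U_1=0$. So $\tilde X=\tilde LU_1+\tilde N$, where
$\tilde Lu_1=(Lu_1,L'u_1,0)$ and $\tilde N$ is independent of $U_1$. The covariances
of $\tilde N$ and $\tilde X$ are $\diag(\Gamma,I,1)$ and $\diag(\Sigma_X,I,1)$. The
linear function $\tilde\ell=\lambda\ell+\sigma x''$ has variance exactly $v$.

Let $\tilde q$ be given by Equation (\ref{eq:form}) with these new parameters, the
same $\nu$ and $v$, and no term in $C$. We claim that
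\begin{equation} \label{eq:pad}
  \tilde q\Big(\tilde x,u_1,\frac{u_2}\lambda\Big)=q(x,u_1,u_2)
  +\frac{1+\theta}2\Big|x'-\frac{L'u_1}{1+\theta}\Big|^2
  +\frac{1+\theta}2\Big(x''-\frac{\theta\sigma u_2}{(1+\theta)\lambda\nu}\Big)^2.
\end{equation}
For $x'$, this is the identity
\begin{equation*}
  |x'-L'u_1|^2+\theta|x'|^2=(1+\theta)\Big|x'-\frac{L'u_1}{1+\theta}\Big|^2+u_1^\top Cu_1.
\end{equation*}
For $x''$, it is immediate if $w=v$, as then $\lambda=1$ and $\sigma=0$. Otherwise
$v=\nu$, and the remaining part of $2\tilde q-2q$ is
\begin{equation*}
  \frac\theta\nu\Big(\frac1{\lambda^2}-1\Big)u_2^2-\frac{2\theta\sigma}{\lambda\nu}u_2x''
  +(1+\theta)(x'')^2.
\end{equation*}
This is the stated square, because $\theta\sigma^2=\nu(1+\theta)(1-\lambda^2)$.

Thus $\tilde q\geq0$, and the first case applies to $\tilde q$ with the constant
\begin{equation*}
  \tilde\kappa=\kappa+\frac{(1+\theta)(d_1+1)}2\log(2\pi).
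\end{equation*}
Given $Q$, define $X_i'$ and $X_i''$ so that the two differences squared in Equation
(\ref{eq:pad}) are i.i.d.\ standard Gaussian and independent of $Z^n$. Let $\tilde Q$
be the distribution of $(\tilde X^n,U_1^n,U_2^n/\lambda)$. Passing from $(Q,q)$ to
$(\tilde Q,\tilde q)$ increases the expected sum of the quadratic form by exactly
$n(1+\theta)(d_1+1)/2$. On the other hand,
\begin{equation*}
  \Phi(Q)=\theta h(X^n)+(1-\theta)h(X^n|U_1^n)+\theta h(X^n|U_1^n,U_2^n)
  -\theta I(U_1^n;U_2^n).
\end{equation*}
The three entropies have nonnegative coefficients with sum $1+\theta$. Each of them
increases by at least $\frac n2(d_1+1)\log(2\pi e)$ when $X^n$ is replaced by
$\tilde X^n$, while the last term does not change. So the left-hand side of Equation
(\ref{eq:global}) increases by at least $n(\tilde\kappa-\kappa)$. After the increase
it is at most $n\tilde\kappa$, which proves the lemma.
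\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $Q$ be the distribution defined in Section \ref{sec:lbk}. By Equations
(\ref{eq:Q}) and (\ref{eq:moments}), $h_Q(X^n)$ is finite and
\begin{equation*}
  h_Q(X^n)\geq n\big(h_P(X)-c\delta\big)-\log\frac1{p_n}.
\end{equation*}
By Lemmas \ref{lem:form} and \ref{lem:global} and Equation (\ref{eq:moments}),
\begin{equation*}
  \Phi(Q)\leq n(\kappa+\E_Kq+c\delta)=n\big(\Phi(\Sigma^*)+\epsilon+c\delta\big).
\end{equation*}
Moreover,
\begin{align*}
  \log|\mathcal{C}_1|+\theta\log|\mathcal{C}_2|
  &\geq I_Q(X^n;U_1^n)+\theta I_Q(X^n,U_1^n;U_2^n)\\
  &=(1+\theta)h_Q(X^n)-\Phi(Q).
\end{align*}
It remains to show that $(1+\theta)h_P(X)-\Phi(\Sigma^*)\geq J_\theta^*$. Obtain
$\Sigma$ from $\Sigma^*$ by adding small independent white Gaussian noises to $U_1$
and $U_2$. Then $0\prec\Sigma\prec K$, and $\Phi(\Sigma)\geq\Phi(\Sigma^*)$ by data
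processing. Write $Z$ as the sum of independent Gaussian vectors with covariances
$K-\Sigma$ and $\Sigma$, and let $U_0$ be the first. Then $U_0\in\mathcal{G}$ and
$J_\theta(U_0)=(1+\theta)h_P(X)-\Phi(\Sigma)$.
\end{proof}

\section{The Upper Bound} \label{sec:ub}

We return to general $k$ and general dimensions. The next lemma is the standard
layered covering scheme \cite{ZhangBerger,CPC}. Appendix \ref{app:rs} contains a
proof that applies to continuous alphabets.

\begin{lem} \label{lem:ach}
Let $U_0$ be any random vector jointly distributed with $Z$ such that
$I(Z;U_0)<\infty$. Then $\reg$ contains the point
\begin{equation} \label{eq:corner}
  R_j=I(X;U_0)+I(X,U_{[j-1]};U_j|U_0),\qquad j\in[k].
\end{equation}
\end{lem}

Applying the identity
\begin{equation*}
  I(A;B|U_0)=I(A;B)+I(A,B;U_0)-I(A;U_0)-I(B;U_0)
\end{equation*}
to each term, we find that the sum of the rates in Equation (\ref{eq:corner}) is
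\begin{equation} \label{eq:sumrate}
  r([k])+I(Z;U_0)+(k-1)I(X;U_0)-\sum_{j=1}^kI(U_j;U_0).
\end{equation}
A binary $U_0$ already yields a strong necessary condition for the optimality of
$r([k])$.

\begin{lem} \label{lem:perturb}
Suppose that no point of $\reg$ has sum rate less than $r([k])$. Then all complex
square-integrable functions $f_j=f_j(U_j)$ with mean zero satisfy
\begin{equation} \label{eq:necessary}
  \sum_{j\neq l}\E\big[f_j\overline{f_l}\big]
  \leq\frac{k-1}k\,\E\Big|\sum_{j=1}^k\E[f_j|X]\Big|^2,
\end{equation}
where the first sum is over ordered pairs.
\end{lem}

\begin{proof}
Let $\Pi_X$ and $\Pi_j$ denote conditional expectation given $X$ and given $U_j$.
These are orthogonal projections in $L^2(P)$. For a bounded real function $\phi(Z)$
with mean zero and for small $\eta>0$, define $U_0\in\{-1,1\}$ by
\begin{equation*}
  \pr\{U_0=\pm1|Z\}=\frac{1\pm\eta\phi(Z)}2.
\end{equation*}
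For any subvector $A$ of $Z$, expanding the binary entropy function gives
\begin{equation*}
  I(A;U_0)=\frac{\eta^2}2\big\|\E[\phi|A]\big\|_2^2+O(\eta^4).
\end{equation*}
By hypothesis, (\ref{eq:sumrate}) is at least $r([k])$. Hence
\begin{equation} \label{eq:proj}
  \sum_{j=1}^k\|\Pi_j\phi\|_2^2\leq\|\phi\|_2^2+(k-1)\|\Pi_X\phi\|_2^2.
\end{equation}
By density, this holds for every real $\phi\in L^2(P)$ with mean zero.

Suppose the $f_j$ are real. Let $f=\sum_jf_j$ and $\phi=f-\frac{k-1}k\Pi_Xf$. Both
$\E[\phi f]$ and the right-hand side of Equation (\ref{eq:proj}) equal
\begin{equation*}
  \mu=\|f\|_2^2-\frac{k-1}k\|\Pi_Xf\|_2^2.
\end{equation*}
Since $\|\Pi_j\phi\|_2^2\geq2\E[\phi f_j]-\|f_j\|_2^2$, the left-hand side is at
least $2\mu-\sum_j\|f_j\|_2^2$. Therefore $\mu\leq\sum_j\|f_j\|_2^2$, which is
Equation (\ref{eq:necessary}). For complex $f_j$, add the inequalities for the real
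and imaginary parts.
\end{proof}

\section{The Asymptotic Results} \label{sec:asymp}

We now combine the bounds to prove the three theorems.

\begin{proof}[Proof of Theorem \ref{thm:k}]
The function $r$ in Equation (\ref{eq:cov}) is supermodular, and
\begin{equation*}
  r([j])-r([j-1])=I(X,U_{[j-1]};U_j).
\end{equation*}
Hence the vertices of $\rcov$ are the points in Equation (\ref{eq:corner}) with $U_0$
constant, one for each ordering of $[k]$ \cite{Edmonds}. They all have sum rate
$r([k])$. By Lemma \ref{lem:ach} and convexity, $\rcov\subseteq\reg$. Proposition
\ref{prop:k}, with $n\to\infty$ and then $\delta\to0$, shows that (iii) implies (i).
Clearly (i) implies (ii).

Assume (ii). Fix a unit vector $\xi\in\mathbb{C}^d$, a number $s>0$, and real numbers
$b_1,\dots,b_k$. Let
\begin{equation*}
  f_j=b_j\Big(\exp\Big\{\sqrt s\,\xi^\top U_j-\frac s2\E\big[(\xi^\top U_j)^2\big]\Big\}-1\Big),
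  \qquad\tau_{jl}=\xi^\top T_{jl}\bar\xi.
\end{equation*}
The Gaussian moment generating function gives $\E f_j=0$ and
\begin{equation*}
  \E\big[f_j\overline{f_l}\big]=b_jb_l(e^{s\tau_{jl}}-1),\qquad
  \E[f_j|X]=b_j\big(e^{\sqrt s\,\xi^\top X-s\xi^\top\xi/2}-1\big).
\end{equation*}
Thus Lemma \ref{lem:perturb} yields, for every $s>0$,
\begin{equation} \label{eq:exp}
  \sum_{j\neq l}b_jb_l(e^{s\tau_{jl}}-1)\leq\frac{k-1}k\Big(\sum_jb_j\Big)^2(e^s-1).
\end{equation}
We make three choices of the coefficients, setting the unlisted ones to zero.

With $(b_j,b_l)=(1,-1)$, we get $\mathrm{Re}\,e^{s\tau_{jl}}\geq1$ for all $s>0$. So
$\tau_{jl}$ is real and nonnegative. As $\xi\in\mathbb{C}^d$ is an arbitrary unit
vector, $T_{jl}$ is symmetric and positive semidefinite. With $(b_j,b_l)=(1,1)$ and
$s\to\infty$, we get $\tau_{jl}\leq1$, so $T_{jl}\preceq I$. With
$(b_i,b_j,b_l)=(-2,1,1)$, we get
\begin{equation*}
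  e^{s\tau_{jl}}-1\leq2(e^{s\tau_{ij}}-1)+2(e^{s\tau_{il}}-1).
\end{equation*}
Letting $s\to\infty$ gives $\tau_{jl}\leq\max\{\tau_{ij},\tau_{il}\}$.

So for every real unit vector $\xi$, the largest of $\tau_{ij},\tau_{il},\tau_{jl}$
is attained at least twice. For a dense set of such $\xi$, distinct matrices among
$T_{ij},T_{il},T_{jl}$ give distinct values of $\tau$. Hence two of the matrices are
equal. If the third is different, then its value of $\tau$ is the smaller one on this
dense set, so it is $\preceq$ the other two. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The two corners of $\reg(U_0)$ are the points in Equation (\ref{eq:corner}) for the
two orderings of the codebooks. So $\reg$ contains the closed convex hull $\reg'$ of
$\bigcup_{U_0\in\mathcal{G}}\reg(U_0)$. Conversely, apply Proposition \ref{prop:two}
and let $n\to\infty$, $\delta\to0$, and $\epsilon\to0$, in this order. This shows
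that $R_1+\theta R_2\geq J_\theta^*$ on $\reg$, and proves Equation
(\ref{eq:support}).

If $d_1=1$, we may also exchange the codebooks. Then every linear function with
positive coefficients has the same infimum on $\reg$ and on $\reg'$. The set $\reg'$
is closed and convex, lies in the nonnegative quadrant, and is preserved by
increasing either rate. So any point outside it is strictly separated from it by a
linear function with positive coefficients. Hence $\reg=\reg'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $X\sim\mathcal{N}(0,I_2)$ and $U_j=X+N_j$, where $\Cov(N_j)=I_2$ and
\begin{equation*}
  \E[N_1N_2^\top]=T-I_2,\qquad T=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
\end{equation*}
Since $\|T-I_2\|<1$, the matrix $K$ is nonsingular. The matrix $T_{12}=T$ is not
symmetric. By Theorem \ref{thm:k}, some point of $\reg$ has sum rate less than
$r([2])$. By Equation (\ref{eq:sumrate}), it remains to show that every
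$U_0\in\mathcal{G}$ satisfies
\begin{equation} \label{eq:nogain}
  I(U_1;U_0)+I(U_2;U_0)\leq I(Z;U_0)+I(X;U_0).
\end{equation}

We first check Equation (\ref{eq:proj}) for linear $\phi$. Write
$f_j=\Pi_j\phi=b_j^\top U_j$ and $f=f_1+f_2$. Since $2T-I_2$ is orthogonal,
$4b_1^\top Tb_2\leq|b_1+b_2|^2$. Equivalently,
\begin{equation*}
  \|f\|_2^2-\tfrac12\|\Pi_Xf\|_2^2\leq\|f_1\|_2^2+\|f_2\|_2^2.
\end{equation*}
The positive operators $I+\Pi_X$ and $I-\frac12\Pi_X$ are inverses of each other. So
the Cauchy--Schwarz inequality gives
\begin{equation*}
  \big(\|f_1\|_2^2+\|f_2\|_2^2\big)^2=\big(\E[\phi f]\big)^2
  \leq\big(\|\phi\|_2^2+\|\Pi_X\phi\|_2^2\big)\big(\|f_1\|_2^2+\|f_2\|_2^2\big),
\end{equation*}
which is Equation (\ref{eq:proj}).

We may assume that $U_0$ is standard Gaussian. For a subvector $A$ of $Z$, let
$M_A=\Cov(U_0|A)$, so that $I(A;U_0)=-\frac12\log\det M_A$. Taking
$\phi=\E[a^\top U_0|Z]$ for all vectors $a$ in Equation (\ref{eq:proj}) gives
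\begin{equation*}
  M_X\preceq M_Z+E_1+E_2,\qquad\text{where }E_j=M_{U_j}-M_Z\succeq0.
\end{equation*}
The function $M\mapsto\log\det(M+E_2)-\log\det M$ is nonincreasing on positive
definite matrices. Therefore
\begin{equation*}
  \det M_X\det M_Z\leq\det(M_Z+E_1+E_2)\det M_Z\leq\det M_{U_1}\det M_{U_2},
\end{equation*}
which is Equation (\ref{eq:nogain}).
\end{proof}

It remains to justify two remarks from Section \ref{sec:problem}. In the cases where
$\reg$ is determined, a point outside $\reg$ strictly violates one of the linear
inequalities bounded in Proposition \ref{prop:k} or Proposition \ref{prop:two},
possibly after exchanging the two codebooks. For small $\epsilon$ and $\delta$, that
proposition gives $\log(1/p_n)\geq nE$ for some $E>0$. This is the strong converse.

Finally, suppose we require the empirical distribution of the source and the chosen
codewords to converge weakly to $P$ in probability. The scheme in Appendix
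\ref{app:rs} meets this requirement. Conversely, given codebooks that meet it, clip
every entry of every codeword to $[-\Lambda,\Lambda]$. By weak convergence and the
law of large numbers for $X^n$, the empirical covariance then converges in
probability, and the limit tends to $K$ as $\Lambda\to\infty$. So the rates of such
codebooks lie in $\reg$. Thus, in every case where we determine the region or its
supporting lines, this requirement gives the same answer, and Theorems
\ref{thm:k}--\ref{thm:example} hold for it unchanged. This is the sense in which the
remark in Section \ref{sec:problem} is proved. It is narrower than the wording there:
we do not prove that the two regions coincide in the cases that we leave undetermined.

\appendix
\section{Reverse Hypercontractivity} \label{app:rhc}

Let $G$ and $G'$ be independent standard Gaussian vectors in $\R^n$. For a positive
measurable function $F$, a real number $p\neq0$, and $0\leq\rho\leq1$, define
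\begin{equation*}
  \|F\|_p=\big(\E F(G)^p\big)^{1/p},\qquad
  \mathsf{O}_\rho F(z)=\E F\big(\rho z+\sqrt{1-\rho^2}\,G'\big).
\end{equation*}
Borell's theorem \cite{Borell} states that for nonzero $p'<p<1$,
\begin{equation} \label{eq:borell}
  \|\mathsf{O}_\rho F\|_{p'}\geq\|F\|_p
  \qquad\text{whenever}\qquad\rho^2\leq\frac{1-p}{1-p'}.
\end{equation}

\begin{lem} \label{lem:rhc}
Let $0<\theta\leq1$, $\sigma\geq0$, and $\Delta\sim\mathcal{N}(0,\sigma^2I_n)$. Let
$\log g$ be bounded and measurable, and let $\bar g$ be the convolution of $g$ with
$\mathcal{N}(0,\theta\sigma^2I_n)$. Then for every $y\in\R^n$,
\begin{equation*}
  \E\Bigg[\bigg(\frac{g\big(y+\frac{1+\theta}2\Delta\big)}
  {\bar g\big(y-\frac{1-\theta}2\Delta\big)}\bigg)^\theta\Bigg]\leq1.
\end{equation*}
\end{lem}

\begin{proof}
Set $\alpha=(1+\theta)\sigma/2$, $\rho=(1-\theta)/(1+\theta)$, and
$F(z)=g(y+\alpha z)$. Since $\alpha^2(1-\rho^2)=\theta\sigma^2$, the expectation
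equals
\begin{equation*}
  \E\big[F(G)^\theta\,\mathsf{O}_\rho F(-G)^{-\theta}\big].
\end{equation*}
If $\theta=1$, then $\rho=0$ and this equals one. Otherwise, let $p=1-\rho$ and
$p'=-(1-\rho)/\rho$. Then
\begin{equation*}
  \frac\theta p+\frac\theta{|p'|}=\frac1{1+\rho}+\frac\rho{1+\rho}=1,
  \qquad\frac{1-p}{1-p'}=\rho^2.
\end{equation*}
By H\"older's inequality, the expectation is at most
$\|F\|_p^\theta\,\|\mathsf{O}_\rho F\|_{p'}^{-\theta}$. By Equation
(\ref{eq:borell}), this is at most one.
\end{proof}

\section{Rejection Sampling} \label{app:rs}

We prove Lemma \ref{lem:ach} by selecting codewords with rejection sampling, as in
\cite{HJMR}. Consider random vectors $(A,V,U)$ with $I=I(A;U|V)<\infty$, and fix
$\eta>0$. Let $(A^n,V^n)$ be i.i.d. Let $\imath_n$ be the logarithm of the density of
$P^n_{U|A,V}$ with respect to $P^n_{U|V}$. Draw a list of
$\lceil e^{n(I+2\eta)}\rceil$ candidates independently from $P^n_{U|V}(\cdot|V^n)$.
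Accept each independently with probability $\min\{1,e^{\imath_n-n(I+\eta)}\}$. Output
the first accepted candidate, or the first candidate if none is accepted.

Define
\begin{equation*}
  \beta(a^n,v^n)=\int\min\big\{1,e^{n(I+\eta)-\imath_n}\big\}\,
  dP^n_{U|A,V}(\cdot|a^n,v^n).
\end{equation*}
By the law of large numbers, $\E\beta(A^n,V^n)\to1$. Given $(a^n,v^n)$, each
candidate is accepted with probability $\beta e^{-n(I+\eta)}$. So the probability
that none is accepted is at most $\exp(-\beta e^{n\eta})$. An accepted candidate has
density $\beta^{-1}\min\{1,e^{n(I+\eta)-\imath_n}\}$ with respect to
$P^n_{U|A,V}(\cdot|a^n,v^n)$, and so is within total variation distance $1-\beta$ of
that distribution. Therefore the joint distribution of $(A^n,V^n)$ and the output is
within $o(1)$ of $P^n_{A,V,U}$ in total variation. The same is true if the
distribution of $(A^n,V^n)$ is only within $o(1)$ of $P^n_{A,V}$.

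Apply this first with $A=X$, $V$ constant, and $U=U_0$. For each $j\in[k]$, attach to
every entry of the resulting list its own independent list of candidates for $U_j^n$.
For $j=1,\dots,k$, apply the procedure to the list attached to the selected entry,
with $A=(X,U_{[j-1]})$, $V=U_0$, and $U=U_j$. Let $\mathcal{C}_j$ be the union of all
the lists for $U_j^n$. Then $|\mathcal{C}_j|\leq4e^{n(R_j+4\eta)}$, with $R_j$ as in
Equation (\ref{eq:corner}). The distribution of the source and the selected codewords
is within $o(1)$ of $P^n$. Hence the covering probability, averaged over the lists,
tends to one for every $\delta>0$. Some realization of the lists does at least as well
as the average. Since $\eta$ is arbitrary, the lemma follows.

\end{document}
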